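\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{fact}[thm]{Fact}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\Algo}{\textsf{DegCap}}
\newcommand{\Cut}{\textsf{Cut}}
\newcommand{\SVD}{\textsf{SVD}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\title{On Mixed Memberships and the Optimal Error of Each Community}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The overlapping communities of a network seldom have equal strength. Yet the standard guarantees for the mixed membership stochastic blockmodel (MMSB) charge every community for the smallest singular value of the interaction matrix. For balanced Dirichlet memberships and a fixed number of communities, we determine the optimal mean squared error of \emph{each} community up to a constant factor. The formula is explicit. It holds for \emph{every} interaction matrix and \emph{every} sparsity $\rho\le1/2$, and up to $\rho=1$ if the matrix is diagonal. A polynomial-time algorithm attains it without pure nodes, eigenvalue conditions or logarithmic factors. In the diagonal model of Mao, Sarkar and Chakrabarti, this gives a necessary and sufficient condition for consistency, which can lie polynomially below the known spectral condition. A spectral variant allows up to $n/\log^4n$ communities among $n$ nodes.
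\end{abstract}

\section{Introduction}
A node of a social or biological network often takes part in several communities at once, and some of these produce many more edges than others. The mixed membership stochastic blockmodel (MMSB)~\cite{airoldi} expresses both features. We study its balanced version with $n$ nodes and $K\ge2$ communities:
\begin{align*}
\theta_i&\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha),\qquad \alpha=\alpha_0/K, & i\in[n],\\
P&=\rho\,\Theta B\Theta^T,\\
A_{ij}=A_{ji}&\sim\mathrm{Bernoulli}(P_{ij}), & i<j.
\end{align*}
The rows $\theta_i^T$ of $\Theta$ are independent, and the edges are independent given $\Theta$. The matrix $B$ is symmetric and nonnegative with largest entry $1$, and $0<\rho\le1$.

Mao, Sarkar and Chakrabarti~\cite{geonmf} treated the case $B=\diag(\beta)$. Their Theorem~4.6 states that, when there are pure nodes, their algorithm GeoNMF satisfies, up to a permutation of the columns,
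\begin{equation}\label{eq:source}
\frac{\|\hat\Theta-\Theta\|_F}{\|\Theta\|_F}=O_P\left(\frac{K^3\sqrt{\log n}}{\bmin^3\,\rho\sqrt n}\right).
\end{equation}
We ask what the right-hand side should be, and how the error is shared among the communities.

\subsection{Prior work}
The relevant work falls into three groups.

\noindent{\bf Simplex-based spectral methods:} SPOC~\cite{spoc}, Mixed-SCORE~\cite{mscore} and SPACL~\cite{spacl} locate the corners of a simplex in the leading eigenvectors of $A$. The closest successor of \eqref{eq:source} is the bound for SPACL. Up to logarithms, its row-wise error under balanced Dirichlet memberships is
\begin{equation}\label{eq:spacl}
\frac{\min\{K,\mathrm{cond}(B)\}^2K^{3/2}}{\sigma_{\min}(B)\sqrt{n\rho}}.
\end{equation}
For diagonal $B$ this says nothing about any community unless $n\rho\bmin^2\to\infty$. Bhattacharyya and Kannan~\cite{bk} find corners by averaging extreme subsets of points.

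\noindent{\bf Moment methods:} Anandkumar et al.~\cite{tensor} use third moments of the Dirichlet law in place of pure nodes. They take $\alpha_0$ as an input and need a lower bound on $\sigma_{\min}(B)$. Hopkins and Steurer~\cite{hs} obtain partial recovery at constant degree for communities of equal strength.

\noindent{\bf Minimax theory:} Jin and Ke~\cite{jinke} prove a lower bound of order $(n\rho)^{-1/2}$. Ke and Wang~\cite{kewang} find the minimax rate under severe degree heterogeneity, up to a logarithm, using a regularized Laplacian. Their rate is a worst case over matrices with a given smallest eigenvalue. For diagonal $B$, their balance condition~(3.1) keeps $\bmin$ bounded away from zero. Optimal estimation of $B$, which we do not address, is studied in~\cite{noskov,jiangfan}.

\subsection{Problem Statement and Contributions}
{\bf Problem 1:} {\sl For given $(n,\rho,B,\alpha_0)$, how well can each column of $\Theta$ be estimated?}

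{\bf Problem 2:} {\sl Can one efficient algorithm reach these limits without knowing $(\rho,B,\alpha_0)$, even when other columns cannot be estimated at all?}

For fixed $K$ we answer both up to constant factors. To our knowledge, neither answer was known.

\smallskip\noindent{\bf Optimal error of each community:} We define an explicit number $r_a$ for each community $a$. Our algorithm \Algo{} estimates column $a$ with squared relative error $O(r_a)$, for all $B$ and $\rho$ (Theorem~\ref{thm:main}). If $\rho\le1/2$ or $B$ is diagonal, no estimator does better, even one that knows the parameters (Theorem~\ref{thm:lower}).

\smallskip\noindent{\bf The sharp form of \eqref{eq:source}:} Fix $K\ge3$ and suppose $\chi=\alpha_0(K-2)/K<1$. The minimax relative error over diagonal $B$ with a given $\bmin$ has exact order
\[
\min\Big\{1,\ \big(n\rho\,\bmin^{1+\chi}\big)^{-1/2}\Big\}.
\]
Corollary~\ref{cor:diag} also covers $\chi\ge1$ and each individual $\beta$. For example, take $K=3$ and $\alpha_0=\rho=1$. Then \eqref{eq:source} needs $\bmin\gg n^{-1/6}$ and \eqref{eq:spacl} needs $\bmin\gg n^{-1/2}$, while the true threshold is $n^{-3/4}$.

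\smallskip\noindent{\bf Many communities:} Let $K\le n/\log^4n$, let $B$ be diagonal, and let $n\rho\bmin/K\ge\log n$. This includes every case in which \eqref{eq:source} is informative. We obtain relative error
\begin{equation}\label{eq:many}
O_P\left(\sqrt{\frac{K\min\{K,1/\bmin\}}{n\rho\,\bmin^{1+\min\{1,\alpha_0\}}}}\right)
\end{equation}
with a constant free of $K$ (Theorem~\ref{thm:many}). This is optimal when $\bmin$ is bounded below.

Proofs are in the appendix.

\section{Information and Lower Bounds}
Put $D=(n\rho/K)B$ and $d=D\one$. A node with membership $\theta$ has expected degree about $d^T\theta$. Let $d_{\min}$ and $d_{\max}$ be the extreme entries of $d$. We write $J$ for the matrix that subtracts from a vector its mean, and $J_K$ for this matrix in dimension $K$. The standard basis vectors are $e_a$.

\begin{defn}
Let $\Phi(s)=\prod_{b=1}^K(1+sd_b)^{-\alpha}$. For $\ell\ge0$ define
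\[
\omega_b(\ell)=\int_0^{1/(d_b+\ell)}\Phi(s)\,ds,\qquad F_\ell=D\,\diag(\omega(\ell))\,D,
\]
with $\omega_b=0$ if $d_b=0$, and
\[
r_a(\ell)=\max\{x_a^2:\ \one^Tx=0,\ x^T(I+F_\ell)x\le1\}=e_a^TJ_K(I+J_KF_\ell J_K)^{-1}J_Ke_a .
\]
The \emph{rate} of community $a$ is $r_a=r_a(0)$. We also write $\bar r(\ell)=K^{-1}\sum_ar_a(\ell)$.
\end{defn}

Part (i) of the next lemma explains the definition. For fixed $K$, the matrix $F_0$ is comparable to the Fisher information that a typical node's edges carry about its membership.

\begin{lem}\label{lem:info}
Let $K\le n$ and let $\theta$ have the Dirichlet law.
\begin{itemize}
\item[(i)] $K\,\E\dfrac{D\theta\theta^TD}{d^T\theta+\ell}\succeq2^{-2-\alpha_0}F_\ell$ \ and \ $K\,\E\dfrac{D\theta\theta^TD}{d^T\theta}\preceq2(1+\alpha_0)F_0$.
\item[(ii)] $r_a(1)\le(K+1)r_a$. If $d_{\min}>0$, then $r_a(\ell)\le(1+\ell/d_{\min})r_a$.
\item[(iii)] $F_\ell\succeq2^{-\alpha_0}D^2/(d_{\max}+\ell)$, \ $r_a(\ell)\ge1/(4n)$, \ and \ $\bar r(\ell)\ge K/(8n)$.
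\end{itemize}
\end{lem}

A column of $\Theta$ has squared norm of order $n/K$, so we scale squared errors by $K/n$.

\begin{thm}[Lower bound for every instance]\label{thm:lower}
Suppose $\rho\le1/2$ or $B$ is diagonal. Let $\hat\Theta$ be any estimator, possibly depending on $(\rho,B,\alpha_0)$, and let $a\in[K]$. Then $\E\min_k\frac Kn\|\hat\Theta e_k-\Theta e_a\|^2$ is at least
\begin{itemize}
\item[(a)] $c\,r_a$ for $n\ge n_0$, where $c>0$ and $n_0$ depend only on $(K,\alpha_0)$;
\item[(b)] $c/(1+d_{\max})$ for $n\ge n_0$ and $K\le n/\log^4n$, where $c>0$ and $n_0$ depend only on $\alpha_0$.
\end{itemize}
\end{thm}

\section{Provably optimal inference for MMSB}
The algorithm rests on three observations.

First, an edge to a node of low degree is more informative than an edge to a node of high degree. Take $\beta=(1,b,b)$ with $b$ small. A fraction of order $b^{\alpha}$ of the nodes have $\theta_{j1}\le b$. Their edges are not swamped by the strong community, and their low degrees reveal them. We therefore divide each column of $A$ by the square root of its degree, regularized far below the average degree.

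Second, we keep only the directions that stand above the noise. There may be fewer than $K-1$ of them, so we cannot invert a matrix of corners. We recover the columns of $\Theta$ one at a time.

Third, by symmetry, the linear regression of any function of $\theta_a$ on $\theta$ is an affine function of $\theta_a$ alone. So each centered column is nearly a fixed point of ``apply a function, project, normalize''. We show that this map contracts when the function is supported on a small cap around the corner.

The algorithm is given a bound $\Lambda\ge\max\{2,\alpha_0\}$. It uses constants $\delta,\gamma,\eta,L$ that depend only on $\Lambda$. For vectors indexed by a set $T$ of $N$ nodes, put $\langle x,y\rangle_*=\frac KNx^Ty$, with norm $\|\cdot\|_*$. Let $f_\tau(x)=\max\{x-\tau,0\}$, applied entrywise.

\begin{algorithm}[h]
\caption{\Algo}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $A$, $K$, $\Lambda$, and a variant: \Cut{} (with $\ell=1$) or \SVD{} (with $\ell=\log n$).
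\STATE Split $[n]$ into fixed blocks $S_1,\dots,S_5$ whose sizes differ by at most one.
\FOR{$(S,H)=(S_1,S_2)$ and $(S_3,S_4)$, with $T=[n]\setminus(S\cup H)$}
\STATE For $j\in H$ let $\hat d_j=\sum_{i\in S}A_{ij}$ and $w_j=(\hat d_j+\ell)^{-1/2}$. Let $W=\diag(w)$ and $M=JA(S,H)W$.
\STATE Compute from $M$ a matrix $V$ with orthonormal columns, as described below.
\STATE Let $Q$ be the orthogonal projector onto the column space of $JA(T,H)WV$. Run Algorithm~\ref{alg:cols}.
\ENDFOR
\STATE Greedily pair seeds $y,y'$ from the two runs for which $\frac K{|S_5|}\sum_{i\in S_5}(y_i-y'_i)^2\le1$.
\STATE Each pair gives a column of $\hat\Theta$: use the first run's estimate on $S_3\cup S_4\cup S_5$ and the second's on $S_1\cup S_2$. Keep at most $K$ columns, and pad with constant columns $1/K$.
\end{algorithmic}
\end{algorithm}

\noindent{\bf The \SVD{} variant.} Let $\hat\kappa=\min\{K,\max_jw_j^2/\min_jw_j^2\}$. The columns of $V$ are the right singular vectors of $M$ with singular value at least $L\sqrt{\hat\kappa}$.

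\noindent{\bf The \Cut{} variant.} Start with $V$ empty. At step $k=1,\dots,K$, let $Y_k=(I-VV^T)M^T$. Find a sign vector $x_k$ that maximizes $\|Y_kx\|$ over sign vectors up to an absolute factor $\lambda$; this takes polynomial time (Fact~\ref{fact:an}). Stop if $\|Y_kx_k\|<L\sqrt n$. Otherwise append $q_k=Y_kx_k/\|Y_kx_k\|$ to $V$.

\begin{algorithm}[h]
\caption{FindColumns}\label{alg:cols}
\begin{algorithmic}[1]
\REQUIRE A projector $Q$ on vectors indexed by $T$, where $|T|=N$.
\STATE The \emph{candidates} are the vectors $Qe_i/\|Qe_i\|_*$ with $Qe_i\ne0$. The \emph{score} of a candidate is the mean of its $\lceil\eta N/K\rceil$ largest entries. Let $\hat h$ be the largest score.
\STATE Keep the candidates with score at least $\hat h-\sqrt\gamma$. The \emph{seeds} are a maximal subset of these with pairwise $\|\cdot\|_*$-distances above $1$. Let $\tau=\frac\delta2\lfloor2\hat h/\delta-\frac52\rfloor$.
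\FOR{each seed}
\STATE Starting from the seed, repeat $\lceil\log_2n\rceil$ times: $y\leftarrow Qf_\tau(y)/\|Qf_\tau(y)\|_*$, if defined.
\STATE Let $\hat m_k=\frac KN\sum_i\tilde y_i^k$, where $\tilde y$ is $y$ clipped to $[-\sqrt{1+\Lambda},\sqrt{1+\Lambda}]$.
\STATE Let $\hat\alpha_0=6(\hat m_4-\hat m_3^2-1/K)/(3\hat m_3^2-2\hat m_4+6/K)$, clipped to $[0,\Lambda]$, or $0$ if undefined.
\STATE Output the seed and the estimate $\frac1K\one+\sqrt{(1-1/K)/(1+\hat\alpha_0)}\;y$, clipped to $[0,1]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}
Several ingredients are borrowed. Projecting one block onto directions learned from another follows~\cite{mcsherry,cct,geonmf}. Degree normalization is used in~\cite{cct,kewang}. The greedy step is modeled on Frieze and Kannan~\cite{fk}, and cut-type norms are used for sparse community detection in~\cite{gv}. The score is a form of subset smoothing~\cite{bk}. The iteration resembles FastICA~\cite{fastica}. The formula for $\hat\alpha_0$ is Pearson's moment fit of a Beta law~\cite{pearson}.
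\end{rem}

\section{Analysis}
We follow the steps of one run of \Algo. From now on $\alpha_0\le\Lambda$, $K\le n/\log^4n$, and $n\ge n_0(\Lambda)$. For the \Cut{} variant we also assume $K\le\Lambda$. Constants $C,c>0$ depend only on $\Lambda$. Besides the constants of the algorithm we use two more, $t_0$ and $\epsilon_0$. All are fixed in the order $\delta,t_0,\gamma,\eta,\epsilon_0,1/L$, each sufficiently small given $\Lambda$ and the earlier ones.

Let $\kappa=\min\{K,d_{\max}/d_{\min}\}$, and put
\[
\sigma=\sqrt{\frac{1-1/K}{1+\alpha_0}},\quad h=\frac{1-1/K}{\sigma},\quad v_a=\frac{J_Ke_a}{\|J_Ke_a\|},\quad\phi(\theta)=\sqrt{1+\alpha_0}\,J_K\theta=h\sum_b\theta_bv_b.
\]
Then $c\le\sigma\le1$, $2^{-1/2}\le h\le\sqrt{1+\Lambda}$, $\E\phi=0$ and $K\E\phi\phi^T=J_K$. For a node set $Y$, let $U_Y$ have rows $\phi(\theta_i)^T$, $i\in Y$, and let $\bar\phi_Y$ be their mean. Write $U=U_T$, and let $\Pi$ project onto its column space. We identify a function of $\theta$ with its vector of values on $T$. The standardized columns are $u_a=Uv_a=(\theta_a-1/K)/\sigma$.

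Let $\cE_0$ be the event that the following hold whenever $Y$ is a block or $Y=T$.
\begin{itemize}
\item[(E1)] $\|\frac K{|Y|}U_Y^TU_Y-J_K\|\le1/\log n$ and $\sqrt K\|\bar\phi_Y\|\le1/\log n$.
\item[(E2)] On each block, every column of $\Theta$ has sum in $[n/(6K),n/(4K)]$.
\item[(E3)] For all $a$ and $x\in\{\frac12,\gamma,3\delta\sigma\}$, the count $|\{i\in Y:\theta_{ia}>1-x\}|$ is within a factor $2$ of its mean.
\end{itemize}

\noindent{\bf Accuracy of the subspace.} The range of $Q$ contains no spurious direction, and it approximates each column at that column's own rate.

\begin{lem}\label{lem:sub}
There is an event $\cE\subseteq\cE_0$ on which
\[
\|(I-\Pi)Q\|\le\epsilon_0\qquad\text{and}\qquad\|(I-Q)Ju_a\|_*^2\le CL^2\kappa\,r_a(\ell)\quad\text{for all }a.
\]
Its probability is $1-O(n^{-3})$ for \SVD{} and $1-O(n^{-1})$ for \Cut.
\end{lem}

\noindent{\bf Selection of seeds.} Let $\tau$ range over the multiples of $\delta/2$ in $[h-2\delta,h-\delta]$; there are at most three. Put $m_k=K\E u_a^k$, $\mu_\tau=K\E[f_\tau(u_a)u_a]$ and $g_{a,\tau}=f_\tau(u_a)-\E f_\tau(u_a)-\mu_\tau u_a$. Define
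\begin{align*}
\epsilon_a&=\|(I-Q)u_a\|_*, &
s_a&=\sum_{k=1}^4\Big|\frac KN\sum_{i\in T}u_a(i)^k-m_k\Big|+\sum_\tau\Big\|\frac KNU^Tg_{a,\tau}\Big\|,\\
\xi_a&=s_a+\max_\tau\|Qg_{a,\tau}\|_*, &
\zeta_a&=\min_{i\in T:\ \theta_{ia}>1-\gamma}\big\|Q(I-\Pi)\tfrac NKe_i\big\|_*.
\end{align*}
Here $\epsilon_a$ is an approximation error, $s_a$ and $\xi_a$ are sampling errors, and $\zeta_a$ is the noise at the best nearly pure node. Call $a$ \emph{good} if $\epsilon_a+\xi_a\le\gamma$ and $\zeta_a\le\gamma$.

\begin{lem}\label{lem:seed}
Suppose $\cE$ holds and some community is good. Then the algorithm's $\tau$ lies in $[h-2\delta,h-\delta]$. Each seed is within distance $t_0$ of some $u_b$, different seeds correspond to different $b$, and every good community has a seed.
\end{lem}

\noindent{\bf Convergence of the iteration.} The error of one column does not depend on how well the others are estimated.

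\begin{lem}\label{lem:iter}
On $\cE$, the estimate computed from the seed of a good community $a$ is within $\|\cdot\|_*$-distance $C(\epsilon_a+\xi_a+1/n)$ of $\Theta(T,a)$.
\end{lem}

\noindent{\bf Error of $\hat\Theta$.} We can now state the main results.

\begin{thm}[Every community at its optimal rate]\label{thm:main}
Let $\alpha_0,K\le\Lambda$ and $n\ge n_0(\Lambda)$. For every $B$ and $\rho$, there is a random permutation $\pi$ such that the \Cut{} variant satisfies
\[
\E\,\frac Kn\big\|\hat\Theta e_{\pi(a)}-\Theta e_a\big\|^2\le C(\Lambda)\,r_a\qquad\text{for all }a\in[K].
\]
\end{thm}

\begin{thm}[Many communities]\label{thm:many}
Let $\alpha_0\le\Lambda$, $n\ge n_0(\Lambda)$ and $K\le n/\log^4n$. For every $B$ and $\rho$, the \SVD{} variant satisfies, up to a permutation of the columns,
\[
\E\,\tfrac1n\|\hat\Theta-\Theta\|_F^2\le C(\Lambda)\,\kappa\,\bar r(\log n).
\]
Moreover, $\|\hat\Theta-\Theta\|_F^2/\|\Theta\|_F^2\le C(\Lambda)\big(\kappa\,\bar r(\log n)+K\log n/n\big)$ with probability $1-O(n^{-3})$.
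\end{thm}

\begin{cor}[The diagonal model]\label{cor:diag}
Fix $\alpha_0$, and let $B=\diag(\beta)$ with $1=\beta_1\ge\dots\ge\beta_K>0$. Put
\[
I_a=\frac{n\rho\beta_a}K\int_0^1\prod_{b=1}^K\Big(1+\frac{t\beta_b}{\beta_a}\Big)^{-\alpha_0/K}dt .
\]
\begin{itemize}
\item[(a)] For fixed $K$, the optimal risk for column $a$ has order $1/(1+I_{\min\{a,K-1\}})$, uniformly in $\rho$ and $\beta$. In particular, $\Theta$ can be estimated consistently in mean square if and only if $I_{K-1}\to\infty$.
\item[(b)] For fixed $K\ge3$ and $\chi=\alpha_0(K-2)/K$, the minimax value of $\E\frac1n\|\hat\Theta-\Theta\|_F^2$ over $\{\beta_K\ge\bmin\}$ has order $\min\{1,1/(n\rho\psi)\}$, where
\[
\psi=\bmin^{1+\chi}\ \ (\chi<1),\qquad\psi=\bmin^2\log(e/\bmin)\ \ (\chi=1),\qquad\psi=\bmin^2\ \ (\chi>1).
\]
\item[(c)] If $K\le n/\log^4n$ and $n\rho\beta_K/K\ge\log n$, then \eqref{eq:many} holds. If also $\beta_K$ is bounded below, the optimal risk has order $K/(n\rho)$.
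\end{itemize}
\end{cor}

\begin{rem}
For any $B$ and $n\rho\ge\log n$, Lemma~\ref{lem:info}(iii) gives $\kappa\bar r(\log n)\le CK^3/(n\rho\,\sigma_{\min}(B)^2)$. So Theorem~\ref{thm:many} is never worse than the Frobenius bound implied by \eqref{eq:spacl}. On the other hand, \cite{spacl} also controls the worst row and allows unbalanced memberships, and we do neither.
\end{rem}

\section{Conclusions}
In the balanced MMSB with fixed $K$, the difficulty of each community is given by one explicit number, and one polynomial-time algorithm attains all of these numbers together. Weak communities can be much easier than $\sigma_{\min}(B)$ suggests, because nodes of low degree expose them. For growing $K$, we have matched the upper bound only for diagonal $B$ with comparable entries and at least logarithmic degrees. We have not optimized the constants or tested the algorithm on data.

\section*{Appendix}
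\appendix

\section{Dirichlet computations}
\begin{proof}[Proof of Lemma~\ref{lem:info}]
(i) We use the classical Gamma representation of Dirichlet means (see~\cite{cr}). Let $X$ have independent $\mathrm{Gamma}(\alpha)$ entries. Then $X=(\one^TX)\theta$, where $\one^TX$ has mean $\alpha_0$ and is independent of $\theta$. Hence
\[
\alpha_0\,\E\frac{(x^T\theta)^2}{d^T\theta+\ell}=\E\frac{(x^TX)^2}{(d+\ell\one)^TX}=\int_0^\infty\E\big[(x^TX)^2e^{-s(d+\ell\one)^TX}\big]ds.
\]
Exponential tilting only rescales the entries of $X$. With $y_b=x_b/(1+s(d_b+\ell))$, this gives
\[
K\,\E\frac{(x^T\theta)^2}{d^T\theta+\ell}=\int_0^\infty\prod_b\big(1+s(d_b+\ell)\big)^{-\alpha}\Big[\sum_by_b^2+\alpha\Big(\sum_by_b\Big)^2\Big]ds .
\]
Take $x$ in the range of $D$, so that $x_b=0$ whenever $d_b=0$. For $s\le1/(d_b+\ell)$ we have $y_b^2\ge x_b^2/4$, and the product is at least $(1+s\ell)^{-\alpha_0}\Phi(s)\ge2^{-\alpha_0}\Phi(s)$. This proves the lower bound. For the upper bound, the bracket is at most $(1+\alpha_0)\sum_by_b^2$. Since $\Phi$ decreases,
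\[
\int_0^\infty\Phi(s)(1+sd_b)^{-2}ds\le\omega_b(0)+\Phi(1/d_b)/d_b\le2\omega_b(0).
\]

(ii) Since $\Phi$ decreases, $\omega_b(0)\le(1+\ell/d_b)\omega_b(\ell)$. This gives the second claim. If $d_b\le1$, then $\omega_b(0)\|De_b\|^2\le d_b\le1$. So $F_0\preceq2F_1+KI$, which gives the first.

(iii) We have $\Phi\ge2^{-\alpha_0}$ on $[0,1/(d_{\max}+\ell)]$, which gives the first claim. From $\omega_b\le1/d_b$ and $\|De_b\|^2\le d_bn/K$ we get $\mathrm{tr}\,F_\ell\le n$. So $r_a(\ell)\ge(1-1/K)/(1+n)$. Finally, $\sum_ar_a(\ell)$ is the trace of $(I+J_KF_\ell J_K)^{-1}$ on $\one^\perp$. By Cauchy--Schwarz it is at least $(K-1)^2/(K-1+n)$.
\end{proof}

\begin{lem}\label{lem:beta}
Uniformly in $K\ge2$ and $0<\alpha_0\le\Lambda$:
\begin{itemize}
\item[(i)] $K\Pr(\theta_a>1-x)\asymp x^{\alpha_0-\alpha}$ for $0<x\le1/2$.
\item[(ii)] $\E[g_{a,\tau}\phi]=0$ and $|u_a|+|g_{a,\tau}|\le C(\theta_a+1/K)$.
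\item[(iii)] $3m_3^2-2m_4+6/K\ge c$, and $\alpha_0=6(m_4-m_3^2-1/K)/(3m_3^2-2m_4+6/K)$.
\end{itemize}
\end{lem}
\begin{proof}
(i) With $\alpha'=\alpha_0-\alpha$, the density of $\theta_a$ is
\[
\frac1K\cdot\frac{\Gamma(\alpha_0+1)}{\Gamma(\alpha+1)\Gamma(\alpha'+1)}\cdot t^{\alpha-1}\cdot\alpha'(1-t)^{\alpha'-1}.
\]
The two middle factors are of constant order for $t\ge1/2$.

(ii) Since $\E u_a=0$ and $K\E u_a^2=1$, we have $\E g_{a,\tau}=\E[g_{a,\tau}\theta_a]=0$. The numbers $\E[g_{a,\tau}\theta_b]$, $b\ne a$, are equal by symmetry and sum to zero, so they vanish. The bound follows from $0\le f_\tau(u_a)\le|u_a|$, which also gives $0\le\mu_\tau\le1$.

(iii) Put $z=(1-2/K)^2/(1-1/K)$. The skewness and kurtosis of the Beta law give
\[
m_3^2=\frac{4z(\alpha_0+1)}{(\alpha_0+2)^2},\qquad m_4=\frac{6z(\alpha_0+1)}{(\alpha_0+2)(\alpha_0+3)}+\frac{3(\alpha_0+1)}{K(\alpha_0+3)}.
\]
So the denominator equals $\frac{12}{\alpha_0+3}\big(\frac{z(\alpha_0+1)}{(\alpha_0+2)^2}+\frac1K\big)$, and the numerator is $\alpha_0$ times this. Also $z+1/K\ge1/4$.
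\end{proof}

\section{Lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a hypercube argument of Assouad--Fano type inside the Dirichlet prior. In this proof the constants depend on the parameters named in the theorem. We may assume $\hat\Theta$ is a function of $A$.

\smallskip\noindent\emph{Reduction.} Take disjoint subsets $E_0,E_1$ of the simplex and a bijection $\theta\mapsto\theta'$ from $E_0$ to $E_1$ with $|\theta'_a-\theta_a|=\Delta$. Call $i$ \emph{active} if $\theta_i\in E_0\cup E_1$, and let $q$ be the probability of this. Let $O_i$ be the pair $\{\theta,\theta'\}$ containing $\theta_i$ if $i$ is active, and $O_i=\theta_i$ otherwise. Let $X_i=1\{\theta_i\in E_1\}$.

Write $\mathsf h$ for binary entropy and $\mathrm{kl}$ for the symmetrized Bernoulli divergence. Suppose that, for some $c_0>0$ and $c_1=\mathsf h(c_0)$:
\begin{itemize}
\item[(1)] $\Pr(X_i=1\mid O_i)\in[c_0,1-c_0]$ for active $i$;
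\item[(2)] $n\E\,\mathrm{kl}(p,p')\le c_1/4$ for each $\theta\in E_0$, where $p=\rho\theta^TB\vartheta$, $p'=\rho\theta'^TB\vartheta$, and $\vartheta$ is Dirichlet;
\item[(3)] $\log K\le c_1nq/4$.
\end{itemize}
By (1), the entropy of $X$ given $O$ is at least $c_1nq$. The $X_i$ are independent given $O$, and $X_i$ affects only the edges at $i$. So (2) bounds the mutual information:
\[
I(X;A\mid O)\le\sum_iI(X_i;A\mid O,X_{-i})\le c_1nq/4 .
\]
Let $k^*$ be the column attaining the minimum in the theorem. By (3), the entropy of $X$ given $(A,O,k^*)$ is at least $c_1nq/2$.

For active $i$, guess $X_i$ by choosing the member of $O_i$ whose $a$th coordinate is closer to $\hat\Theta_{ik^*}$. Let $\bar p$ be the error probability given that $i$ is active, averaged over $i$. Fano's inequality and concavity bound the same entropy by $nq\,\mathsf h(\bar p)$. So $\bar p\ge c$. Each wrong guess forces a squared error of at least $\Delta^2/4$, and the risk is at least $cKq\Delta^2$.

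In both constructions below, $p$ and $p'$ are bounded away from $1$. Indeed $p\le\rho$, and $p\le\max_b\theta_b$ if $B$ is diagonal. Hence $\mathrm{kl}(p,p')\le C(p-p')^2/\min\{p,p'\}$. Let $\varepsilon>0$ be a small constant.

\smallskip\noindent\emph{Part (a).} Let $x$ attain the maximum defining $r_a$, and put $\theta'=\theta+\varepsilon x$. Split $\{\min_b\theta_b\ge3/(4K)\}$ by the parity of $\lfloor x^T\theta/(\varepsilon\|x\|^2)\rfloor$, and let $E_0$ be the more probable part. Its translate $E_1$ has the opposite parity. For $\varepsilon\le1/(4K)$, both sets lie in $\{\min_b\theta_b\ge1/(2K)\}$, where the Dirichlet density is of constant order. So $q\ge c$, and (1) holds with $c_0$ independent of $\varepsilon$.

We have $p'-p=\varepsilon\frac Knx^TD\vartheta$ and $\min\{p,p'\}\ge d^T\vartheta/(2n)$. Lemma~\ref{lem:info}(i) gives $n\E\,\mathrm{kl}\le C\varepsilon^2x^TF_0x\le C\varepsilon^2$. Thus (2) holds for small $\varepsilon$ and (3) for large $n$. Finally $\Delta^2=\varepsilon^2r_a$.

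\smallskip\noindent\emph{Part (b).} Write $\theta=te_a+(1-t)\tilde\theta$ with $t=\theta_a$. The variables $t$ and $\tilde\theta$ are independent. Let $\theta'$ increase $t$ by $\Delta=\varepsilon/\sqrt{1+d_{\max}}$, where $\varepsilon\le1/12$. Split $\{1/3\le t\le2/3\}$ by the parity of $\lfloor t/\Delta\rfloor$, and let $E_0$ be the more probable part.

The density of $t$ has order $1/K$ on $[1/4,3/4]$. This gives (1), $q\ge c/K$ and (3). Since $p$ is affine in $t$ and nonnegative on $[0,1]$, we have $|p-p'|\le4\Delta\min\{p,p'\}$. So $n\E\,\mathrm{kl}\le C\Delta^2n\E p\le C\Delta^2d_{\max}\le C\varepsilon^2$, which gives (2).
\end{proof}

\section{Concentration of the weighted adjacency matrix}
We use three published results.

\begin{fact}[Matrix Chernoff~\cite{tropp}]\label{fact:mc}
Consider a sum of independent positive semidefinite $m\times m$ matrices of norm at most $b$, whose mean has eigenvalues in $[\mu_-,\mu_+]$. For $0<\varepsilon<1$, the sum has eigenvalues in $[(1-\varepsilon)\mu_-,(1+\varepsilon)\mu_+]$ except with probability $2m\exp(-\varepsilon^2\mu_-/(3b))$.
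\end{fact}

\begin{fact}[\cite{bvh}, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation]\label{fact:bvh}
Let $X$ have at most $n$ rows and columns, with independent centered entries bounded by $b_1$. If the variances in each row and column sum to at most $b_2^2$, then $\|X\|\le C(b_2+b_1\sqrt{\log n})$ with probability at least $1-n^{-3}$, for an absolute $C$.
\end{fact}

\begin{fact}[\cite{an}]\label{fact:an}
There are an absolute constant $\lambda$ and a deterministic polynomial-time algorithm that, given a matrix $X$, finds sign vectors $x,x'$ for which $x^TXx'$ is at least $\lambda^{-2}$ times its maximum over sign vectors.
\end{fact}

For $X=Y_k^TY_k$, the better of $x$ and $x'$ maximizes $\|Y_kx\|$ up to a factor $\lambda$, as \Cut{} requires.

\begin{lem}\label{lem:sample}
$\Pr(\cE_0)\ge1-O(n^{-3})$. Also $\E\sum_as_a^2\le CK^2/n$, and $\sum_as_a^2\le CK^2\log n/n$ with probability at least $1-n^{-3}$.
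\end{lem}
\begin{proof}
The first half of (E1) is Fact~\ref{fact:mc} on $\one^\perp$, with $b\le CK/n\le C/\log^4n$. Conditions (E2) and (E3) are scalar Chernoff bounds, because the means have order $n/K\ge\log^4n$ by Lemma~\ref{lem:beta}(i).

Next, an average of $m$ i.i.d.\ vectors of norm at most $C$ has mean squared deviation at most $C/m$. By the bounded differences inequality, its deviation is at most $C\sqrt{\log n/m}$ with probability $1-n^{-3}$. Applied to $\phi$, this gives the rest of (E1). For the claims on $s_a$, apply it to the vector listing all $u_a^k$ ($1\le k\le4$) and all $g_{a,\tau}\phi$. That vector has bounded norm by Lemma~\ref{lem:beta}(ii).
\end{proof}

In the rest of this section, $C$ and $c$ do not depend on $L$. Put $\bar d_j=d^T\theta_j$ and
\[
R=\sqrt{\tfrac K{n(1+\alpha_0)}}\,J_KD\,\Theta(H,:)^TW,\qquad\tilde U=\sqrt{K/n}\,JU_S,\qquad G=RV,
\]
\[
E=(A-P)(S,H)\,W,\qquad Z=(A-P)(T,H)\,WV .
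\]
Since $P_{ij}=\frac Kn\theta_i^TD\theta_j$, we have $P_{ij}\le K\bar d_j/n$ and
\begin{equation}\label{eq:decomp}
M=\tilde UR+JE,\qquad\sqrt{n/K}\,JA(T,H)WV=JUG+\sqrt{n/K}\,JZ .
\end{equation}
On $\cE_0$, the singular values of $\tilde U$ on $\one^\perp$ lie in $[1/3,1]$. Also, the sum of $P_{ij}$ over $i$ in any block lies in $[\bar d_j/6,\bar d_j/4]$.

\begin{lem}\label{lem:gram}
With probability $1-O(n^{-3})$, we have $RR^T+\kappa I\succeq cJ_KF_\ell J_K$.
\end{lem}
\begin{proof}
Condition on $\Theta(S,:)$ satisfying (E2). The vectors $x_j=\sqrt{K/n}\,D\theta_j/\sqrt{\hat d_j+\bar d_j+\ell}$, $j\in H$, are independent. We have $RR^T\succeq cJ_K(\sum_jx_jx_j^T)J_K$. Jensen's inequality in $\hat d_j$ and Lemma~\ref{lem:info}(i) give $\sum_j\E x_jx_j^T\succeq cF_\ell$.

We bound $b_j=x_j^T(F_\ell+\kappa I)^{-1}x_j$ in two ways. Since $\|D\theta_j\|_1=\bar d_j$, we have $\|x_j\|^2\le\frac Kn\|D\theta_j\|_\infty$. This and Lemma~\ref{lem:info}(iii) give, respectively,
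\[
b_j\le\frac1\kappa\min\Big\{1,\frac{K\bar d_j}n\Big\},\qquad b_j\le\frac{CK}n\cdot\frac{d_{\max}+\ell}{\bar d_j+\ell}.
\]
Taking the geometric mean and using $d_{\max}\le n$ also gives $b_j\le CK/\sqrt n$.

If $\kappa\ge\log^2n$, use the first bound. Otherwise $d_{\max}/d_{\min}\le\log^2n$ or $K\le\log^2n$, and we use the second or the third. In every case $b_j\le C/\log^2n$.

Now conjugate $\sum_jx_jx_j^T+\kappa I$ by $(F_\ell+\kappa I)^{-1/2}$, treating $\kappa I$ as a sum of many small deterministic terms. The mean is at least $cI$, so Fact~\ref{fact:mc} finishes the proof.
\end{proof}

The next two lemmas show that both variants satisfy
\begin{equation}\label{eq:V}
\|Gz\|\ge\max\{\|z\|,\,cL\|Zz\|\}\ \text{ for all }z,\qquad\|Z\|+\|R(I-VV^T)\|\le CL\sqrt\kappa .
\end{equation}

\begin{lem}\label{lem:svd}
For \SVD, \eqref{eq:V} holds with probability $1-O(n^{-3})$.
\end{lem}
\begin{proof}
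Condition on $\Theta$ in $\cE_0$. Let $\bar w_j=(\bar d_j+\log n)^{-1/2}$, and define $\bar\kappa$ like $\hat\kappa$ with $\bar w$ in place of $w$. Then $1\le\bar\kappa\le\kappa$. By Bernstein's inequality, with probability $1-n^{-3}$ we have $w_j\asymp\bar w_j$ for all $j$, and so $\hat\kappa\asymp\bar\kappa$.

The matrix $(A-P)(S\cup T,H)\,\diag(\bar w)$ has independent entries bounded by $(\log n)^{-1/2}$. The variances in a column sum to at most $1$. Those in a row sum to at most $\min\{K,d_{\max}\max_j\bar w_j^2\}$. This is at most $2\bar\kappa$, because $d_{\max}\le2\max_{j\in H}\bar d_j$ by (E3). Fact~\ref{fact:bvh} now gives $\|E\|+\|Z\|\le C\sqrt{\hat\kappa}$.

By the choice of $V$, $\|MVz\|\ge L\sqrt{\hat\kappa}\|z\|$ and $\|M(I-VV^T)\|\le L\sqrt{\hat\kappa}$. So \eqref{eq:decomp} gives $\|Gz\|\ge(L-C)\sqrt{\hat\kappa}\|z\|$ and $\|R(I-VV^T)\|\le3(L+C)\sqrt{\hat\kappa}$.
\end{proof}

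\begin{lem}\label{lem:cut}
For \Cut, let $\cF$ be the $\sigma$-field generated by $\Theta$ and $A(S,H)$. There is an event $\cE'\in\cF$ on which $\E[Z_{ik}^2\mid\cF]\le C/n$ for all $i,k$. With probability $1-O(1/n)$, both $\cE'$ and \eqref{eq:V} hold.
\end{lem}
\begin{proof}
Recall that $K\le\Lambda$, and condition on $\Theta$ in $\cE_0$.

\smallskip\noindent\emph{Step 1: noise against bounded vectors.} Let $\nu_j=\E\hat d_j\asymp\bar d_j$. Call $j$ \emph{regular} if $\nu_j/2\le\hat d_j\le2\nu_j$. This fails with probability at most $2e^{-\nu_j/8}$. By Cauchy--Schwarz, the independent variables $(\hat d_j+\nu_j)^21\{j\text{ irregular}\}$ have second moments at most $C(1+\nu_j)^4e^{-\nu_j/16}\le C$. By Chebyshev's inequality, with probability $1-O(1/n)$,
\begin{equation}\label{eq:irr}
\sum_{j\text{ irregular}}(\hat d_j+\nu_j)^2\le Cn,\qquad\text{and hence}\qquad\sum_{j\text{ irregular}}\bar d_j\le Cn.
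\end{equation}

Fix a sign vector $x$, and let $X_j=\sum_{i\in S}(A-P)_{ij}x_i$, so that $|X_j|\le\hat d_j+\nu_j$. The variables $X'_j=\nu_j^{-1}X_j^21\{|X_j|\le3\nu_j\}$ are independent. Bernstein's inequality gives $\Pr(X'_j>s)\le2e^{-s/4}$, so $\E e^{X'_j/8}\le3$. Therefore $\sum_jX'_j\le24n$ for all sign vectors at once, except with probability $(6e^{-3})^n$.

For regular $j$ we have $w_j^2X_j^2\le2X'_j$, and \eqref{eq:irr} handles the other columns. By convexity,
\begin{equation}\label{eq:cutnorm}
\|E^Tx\|\le C\sqrt n\,\|x\|_\infty\quad\text{for all }x .
\end{equation}
Let $\cE'$ be the event that $\cE_0$, \eqref{eq:irr} and \eqref{eq:cutnorm} hold.

\smallskip\noindent\emph{Step 2: the selected directions.} We have $Y_kx_k=M^Tx_k-\sum_{l<k}\langle q_l,Y_lx_k\rangle q_l$ and $|\langle q_l,Y_lx_k\rangle|\le\lambda\|Y_lx_l\|$. By induction, $Y_kx_k=M^T\tilde x_k$ with $\|\tilde x_k\|_\infty\le(1+\lambda)^{k-1}$. So for each unit vector $z$ we can write $Vz=M^Tx$ with $\|x\|_\infty\le C/(L\sqrt n)$. Then
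\[
1=\langle Vz,M^Tx\rangle\le\|\tilde UGz\|\,\|x\|+\|E^TJx\|\le(C/L)(\|Gz\|+1),
\]
so $\|Gz\|\ge cL$.

Since $G$ is injective and has rank at most $K-1$, the loop stopped at its threshold test. Thus $\|(I-VV^T)M^Tx\|\le\lambda L\sqrt n\|x\|_\infty$ for all $x$. For a unit vector $v\perp\one$, take $x=\tilde U(\tilde U^T\tilde U)^+v$. Then $\tilde U^Tx=v$ and $\|x\|_\infty\le C/\sqrt n$. Now \eqref{eq:decomp} and \eqref{eq:cutnorm} give $\|R(I-VV^T)\|\le CL$.

\smallskip\noindent\emph{Step 3: noise on $T$.} Let $b=Wq_k$. By Step 2, $b=W^2A(S,H)^TJx$ with $\|x\|_\infty\le C/(L\sqrt n)$, so $\|b\|_\infty\le n^{-1/2}$. For regular $j$ we have $\bar d_jw_j^2\le12$. Together with \eqref{eq:irr}, this gives $\sum_j\bar d_jb_j^2\le C$.

Given $\cF$, the entry $Z_{ik}=\sum_j(A-P)_{ij}b_j$ therefore has variance at most $C/n$. Its fourth moment is at most $3(C/n)^2+\|b\|_\infty^2C/n\le C/n^2$. The rows of $Z$ are conditionally independent. By Chebyshev's inequality, $\|Z\|_F\le C$ with conditional probability $1-O(1/n)$. With Step 2 this proves \eqref{eq:V}.
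\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Let $\cE$ be the event that $\cE_0$, \eqref{eq:V} and the conclusion of Lemma~\ref{lem:gram} hold, and for \Cut{} also $\cE'$. By \eqref{eq:decomp}, the range of $Q$ consists of the vectors $x(z)=JUGz+\sqrt{n/K}JZz$. By (E1) and \eqref{eq:V},
\begin{equation}\label{eq:xz}
\|x(z)-UGz\|_*\le\Big(\frac1{\log n}+\frac CL\Big)\|Gz\|,\qquad\|x(z)\|_*\ge\tfrac12\|Gz\|\ge\tfrac12\|z\| .
\end{equation}
This proves the first claim for large $L$ and $n$.

By \eqref{eq:V}, $GG^T\succeq RR^T-CL^2\kappa I$. With Lemma~\ref{lem:gram}, we get $GG^T+\kappa I\succeq cL^{-2}(I+J_KF_\ell J_K)$. The ridge regression identity now gives
\[
\min_z\big\{\|Gz-v_a\|^2+\kappa\|z\|^2\big\}=\kappa\,v_a^T(GG^T+\kappa I)^{-1}v_a\le CL^2\kappa\,r_a(\ell).
\]
The proofs of Lemmas~\ref{lem:svd} and~\ref{lem:cut} in fact give $\|Z\|\le C\sqrt\kappa$, and we include this in $\cE$. Hence $\|x(z)-Ju_a\|_*^2\le C(\|Gz-v_a\|^2+\kappa\|z\|^2)$, which proves the second claim.
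\end{proof}

\section{Correctness of the seeds and of the iteration}
Here $C$, $c$ and $O(\cdot)$ depend on $\Lambda$ but not on $\delta,t_0,\gamma,\eta,\epsilon_0$, unless a subscript says so. For vectors indexed by $T$, $O(\cdot)$ refers to $\|\cdot\|_*$. We may assume $1/\log n\le\epsilon_0$. By (E1),
\begin{equation}\label{eq:proj}
\Pi x=U\big(\tfrac KNU^Tx\big)+O\big(\epsilon_0\|\tfrac KNU^Tx\|\big)\quad\text{for all }x.
\end{equation}
Take $\eta=c\gamma^\Lambda$. By (E3) and Lemma~\ref{lem:beta}(i), each community $b$ has at least $\lceil\eta N/K\rceil$ nodes in $T$ with $\theta_{ib}>1-\gamma$. We call these nodes \emph{nearly pure}. We require $\delta\le1/10$, $t_0\le1/20$ and $\epsilon_0\le\gamma\sqrt{\eta/\Lambda}$.

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
Write a candidate as $y=Uv+z$, where $Uv=\Pi y$ and $v\perp\one$. Then $\|v\|\le1+\epsilon_0$ and $\|z\|_*\le\epsilon_0$. The mean of $z$ over any $\lceil\eta N/K\rceil$ nodes has absolute value at most $\epsilon_0/\sqrt\eta\le\gamma$.

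Also $(Uv)_i=h\sum_b\theta_{ib}\langle v,v_b\rangle\le h\max_b\langle v,v_b\rangle$. Equality holds up to $O(\gamma)$ at the nearly pure nodes of the maximizing community. Hence
\begin{equation}\label{eq:score}
\mathrm{score}(y)=h\max_b\langle v,v_b\rangle+O(\gamma)\le h+O(\gamma).
\end{equation}

Let $a$ be good, and let $i$ attain the minimum in $\zeta_a$. By \eqref{eq:proj}, $\Pi\frac NKe_i=U\phi(\theta_i)+O(\epsilon_0)=hu_a+O(\gamma)$. Since $\epsilon_a,\zeta_a\le\gamma$, also $Q\frac NKe_i=hu_a+O(\gamma)$. So candidate $i$ equals $u_a+O(\gamma)$, and its score is $h+O(\gamma)$.

It follows that $\hat h=h+O(\gamma)$. For small $\gamma$, candidate $i$ is kept and $|\hat h-h|\le\delta/4$. The latter gives the claim about $\tau$.

By \eqref{eq:score}, each kept candidate has $\langle v,v_b\rangle\ge1-C\sqrt\gamma$ for some $b$. Then $\|y-u_b\|_*\le C\gamma^{1/4}\le t_0$. By (E1), $\|u_b-u_{b'}\|_*\ge1.4$ for $b\ne b'$. So two kept candidates are within distance $1$ exactly when they correspond to the same community. The seeds contain one candidate from each such group.
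\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iter}]
Drop the subscript $\tau$. Define the \emph{cap} $\{u_a>h-3\delta\}=\{\theta_a>1-3\delta\sigma\}$, and let $p$ be $K$ times its probability. Since $\tau\ge1/2$, Lemma~\ref{lem:beta}(i) gives
\begin{equation}\label{eq:mu}
c\delta^\Lambda\le p\le C,\qquad\mu\ge\tfrac\delta4\,K\Pr(u_a>h-\delta/2)\ge c\delta p .
\end{equation}
Let $y$ lie in the range of $Q$, with $\|y\|_*=1$ and $t=\|y-u_a\|_*\le t_0$. Put $\varrho=t^2+\epsilon_0t+\epsilon_a+\xi_a$.

\smallskip\noindent\emph{Step 1: the error is tangential.} Write $y-u_a=Uv+z$, where $Uv=\Pi(y-u_a)$ and $v\perp\one$. Then $\|v\|\le2t$. Since $y-u_a=Q(y-u_a)-(I-Q)u_a$, we have $\|z\|_*\le\epsilon_0t+\epsilon_a$. Moreover,
\[
2\langle y-u_a,u_a\rangle_*=1-\|u_a\|_*^2-t^2=O(s_a+t^2).
\]
With (E1), this gives $\langle v,v_a\rangle=O(\varrho)$. Removing this component of $v$ leaves
\[
y=u_a+Uv'+O(\varrho),\qquad\|v'\|\le2t,\quad v'\perp\one,\quad v'\perp v_a.
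\]
In particular, the $a$th coordinate of $v'$ is zero.

\smallskip\noindent\emph{Step 2: a tangential error barely moves the cap.} By Step 1, $|(Uv')_i|\le Ct(1-\theta_{ia})$. This is at most $\delta$ for small $t_0$. So $\Delta=f(u_a+Uv')-f(u_a)$ vanishes off the cap. On the cap, $|\Delta_i|\le C\delta t$ and $\|\phi(\theta_i)-hv_a\|\le C\delta$. By (E3), the cap holds at most $2pN/K$ nodes. Therefore
\[
\tfrac KNU^T\Delta=mv_a+O(\delta^2pt)\qquad\text{with}\quad|m|\le C\delta pt .
\]
By \eqref{eq:proj}, $\Pi\Delta=mu_a+O(\delta^2pt+\epsilon_0t)$. Also $\|Q(I-\Pi)\Delta\|_*\le\epsilon_0\|Uv'\|_*\le C\epsilon_0t$.

\smallskip\noindent\emph{Step 3: contraction.} Since $Q\one=0$, we have $Qf(u_a)=\mu Qu_a+Qg_a=\mu u_a+O(\varrho)$. The function $f$ is $1$-Lipschitz, so
\[
Qf(y)=(\mu+m)u_a+O(\delta^2pt+\varrho).
\]
By \eqref{eq:mu}, $\mu+m\ge c\delta p$ for small $t_0$. Also $|\|u_a\|_*-1|\le s_a$. After normalization, the new error is therefore at most
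\[
C\delta t+\frac{C}{\delta p}\big(t^2+\epsilon_0t+\epsilon_a+\xi_a\big).
\]
Fix $\delta$ with $C\delta\le1/4$. For small $t_0$ and $\epsilon_0$, the new error is at most $t/2+C_\delta(\epsilon_a+\xi_a)$. For small $\gamma$ this is again at most $t_0$, so the argument repeats. Starting from the seed, the final iterate has error $t\le2C_\delta(\epsilon_a+\xi_a)+1/n$.

\smallskip\noindent\emph{Step 4: scale.} We have $|u_a|\le h\le\sqrt{1+\Lambda}$. So, entrywise and for $k=3,4$,
\[
|\tilde y^k-u_a^k|\le C|y-u_a|(|y|+|u_a|).
\]
By Cauchy--Schwarz, $|\hat m_k-m_k|\le Ct+s_a$. When $t+s_a$ is below a small constant, Lemma~\ref{lem:beta}(iii) gives $|\hat\alpha_0-\alpha_0|\le C(t+s_a)$. Otherwise the same bound holds because both numbers lie in $[0,\Lambda]$. Since $\Theta(T,a)=\one/K+\sigma u_a$ and clipping to $[0,1]$ only reduces the error, the lemma follows.
\end{proof}

\section{Error of the inferred memberships}
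All tuning constants are now fixed functions of $\Lambda$. We first collect two consequences of $\cE$.

\smallskip\noindent\emph{The error terms.} We have $\|(I-J)u_a\|_*\le s_a$, so Lemma~\ref{lem:sub} gives
\begin{equation}\label{eq:eps}
\epsilon_a^2\le C\kappa\,r_a(\ell)+2s_a^2 .
\end{equation}
Since $\|(I-\Pi)Q\|<1$, we have $\mathrm{rank}\,Q\le\mathrm{rank}\,\Pi$. So $\|Q(I-\Pi)\|_F^2=\mathrm{rank}\,Q-\mathrm{tr}(Q\Pi)\le\|(I-Q)\Pi\|_F^2$. By (E1), $\Pi\preceq2\frac KNUU^T$, and column $a$ of $U$ is $\sqrt{1-1/K}\,u_a$. Finally, different communities have disjoint sets of nearly pure nodes. Together these facts give
\begin{equation}\label{eq:zeta}
\eta\sum_a\zeta_a^2\le\|Q(I-\Pi)\|_F^2\le\min\Big\{K\epsilon_0^2,\ 2\sum_a\epsilon_a^2\Big\}.
\end{equation}

\smallskip\noindent\emph{Joining the runs.} Suppose $\cE$ holds in both runs and some community is good in both. Consider the norm $(\frac K{|S_5|}\sum_{i\in S_5}y_i^2)^{1/2}$, which is at most $2\|y\|_*$. In this norm, seeds of the same community are within $4t_0$ by Lemma~\ref{lem:seed}. By (E1), seeds of different communities are at least $1.4-4t_0>1$ apart.

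So the pairs correspond to distinct communities, and they include every community that is good in both runs. Extend this correspondence to a permutation $\pi$. In all other cases let $\pi$ be arbitrary.

On $\cE_0$, every column of $\hat\Theta$ and of $\Theta$ has squared norm at most $Cn/K$. Use this bound if $a$ fails to be good in some run, and Lemma~\ref{lem:iter} otherwise. When $\cE$ holds in both runs, we obtain
\begin{equation}\label{eq:master}
\frac Kn\|\hat\Theta e_{\pi(a)}-\Theta e_a\|^2\le C\sum_{\text{two runs}}\big(\epsilon_a^2+\xi_a^2+1\{\zeta_a>\gamma\}+n^{-2}\big).
\end{equation}
The left side never exceeds $K$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $K\le\Lambda$ and $\epsilon_0\le\gamma\sqrt{\eta/\Lambda}$, \eqref{eq:zeta} gives $\zeta_a\le\gamma$ for all $a$.

Let $g=g_{a,\tau}$, and let $\bar g$ be the mean of its entries. Then $\|Qg\|_*=\sup_z\langle g,x(z)\rangle_*/\|x(z)\|_*$. On $\cE$, \eqref{eq:xz} therefore gives
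\[
\|Qg\|_*\le2\big\|\tfrac KNU^TJg\big\|+Cn^{-1/2}\|Z^TJg\| .
\]
We have $\frac KNU^TJg=\frac KNU^Tg-K\bar g\,\bar\phi_T$, and $g$ is bounded. So the first term has second moment $O(1/n)$.

For the second term, $Jg$ is bounded and $\cF$-measurable. Given $\cF$, the rows of $Z$ are independent and centered. So Lemma~\ref{lem:cut} gives $\E[1_{\cE'}\|Z^TJg\|^2]\le C$. With Lemma~\ref{lem:sample}, we conclude that $\E[1_{\cE}\,\xi_a^2]\le C/n$.

By \eqref{eq:eps}, \eqref{eq:master} and $\Pr(\cE^c)=O(1/n)$, the risk is at most $C(r_a(1)+1/n)$. By Lemma~\ref{lem:info}(ii) and (iii), this is at most $Cr_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Fix $\tau$, and let $X$ be the matrix with columns $g_{a,\tau}$. By Lemma~\ref{lem:beta}(ii) and (E2), its absolute row sums are at most $C$ and its absolute column sums are at most $CN/K$. So $\frac KN\|X\|^2\le C$. By \eqref{eq:proj}, $\|\Pi g_{a,\tau}\|_*\le Cs_a$. Using \eqref{eq:zeta},
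\[
\sum_a\|Qg_{a,\tau}\|_*^2\le C\sum_as_a^2+2\|Q(I-\Pi)\|_F^2\cdot\tfrac KN\|X\|^2\le C\sum_a(s_a^2+\epsilon_a^2).
\]
Also, by \eqref{eq:zeta}, at most $C\sum_a\epsilon_a^2$ communities have $\zeta_a>\gamma$. Average \eqref{eq:master} over $a$ and use \eqref{eq:eps}. With probability $1-O(n^{-3})$, after permuting the columns,
\[
\frac1n\|\hat\Theta-\Theta\|_F^2\le C\Big(\kappa\,\bar r(\log n)+n^{-2}+\sum_{\text{two runs}}\frac1K\sum_as_a^2\Big).
\]
Both claims follow from Lemma~\ref{lem:sample} and $\bar r\ge K/(8n)$. For the second, (E1) gives $\|\Theta\|_F^2\ge cn$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diag}]
Substituting $s=t/d_a$ shows that $F_0=\diag(I_1,\dots,I_K)$. The formula for $I_a$ shows that $I_1\ge\dots\ge I_K$.

(a) Every feasible $x$ in the definition of $r_a$ has $x_a^2\le1/(1+I_a)$. It also has $x_K^2=(\sum_{b<K}x_b)^2\le K/(1+I_{K-1})$. Conversely, for $a<K$, taking $x$ proportional to $e_a-e_K$ gives $\min\{r_a,r_K\}\ge1/(2+2I_a)$. So $r_a\asymp1/(1+I_{\min\{a,K-1\}})$. Now apply Theorems~\ref{thm:lower}(a) and~\ref{thm:main}.

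(b) By (a), the Frobenius risk has order $1/(1+I_{K-1})$. In $I_{K-1}$, the factors with $b\ge K-1$ are of constant order. Therefore
\[
I_{K-1}\ge c\,n\rho\bmin\int_0^1(1+t/\bmin)^{-\chi}dt\asymp n\rho\psi .
\]
Equality holds up to constants at $\beta=(1,\dots,1,\bmin,\bmin)$.

(c) The integrand in $I_a$ is at least $(1+t/\beta_a)^{-\alpha_0}$. This is at least $(\beta_a/2)^{\alpha_0}$ on $[0,1]$, and at least $2^{-\alpha_0}$ on $[0,\beta_a]$. So $I_a\ge2^{-\alpha_0}n\rho\beta_a^{1+\min\{1,\alpha_0\}}/K$. By Lemma~\ref{lem:info}(ii), $r_a(\log n)\le2/I_a$. Since $\kappa=\min\{K,1/\beta_K\}$, Theorem~\ref{thm:many} gives \eqref{eq:many}. The lower bound is Theorem~\ref{thm:lower}(b) with $d_{\max}=n\rho/K$.
\end{proof}

\end{document}
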